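\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{\alph{enumi})}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cS}{\mathcal{S}}

\title{The Set of Strongly Stabilizing Sampling Periods\\ of Riesz-spectral Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a bounded state feedback strongly stabilize a single-input Riesz-spectral system whose eigenvalues lie off the imaginary axis and approach it only at the origin. We ask what the set of sampling periods can be for which the sample-and-hold implementation of the feedback is strongly stable. We give a complete answer when the open-loop semigroup is holomorphic. If the eigenvalues approach the origin inside a sector of the left half-plane, then the possible sets are exactly the closed subsets of $(0,\infty)$ with countably many points removed, and all of them occur for the generator $\diag(-1/n)$. Without the sector condition, they are exactly the $F_\sigma$ sets with countably many points removed. Thus stability at precisely the irrational periods occurs in the first class, and stability at precisely the rational periods occurs only in the second. The first classification rests on a stability test that needs the sector condition but not holomorphy: at every sampling period, the sampled-data system is strongly stable if and only if its one-step operator has no eigenvalue of modulus at least one.
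\end{abstract}

\section{Introduction}
Let $A$ generate a strongly continuous semigroup $(T(t))_{t\ge0}$ on a Hilbert space $X$, and let $B\colon\C\to X$ and $F\colon X\to\C$ be bounded linear operators such that $A+BF$ generates a strongly stable semigroup. Implementing the feedback by sample and hold with period $\tau>0$ gives the system
\begin{equation}\label{eq:sys}
\dot x(t)=Ax(t)+Bu(t),\quad t\ge0;\qquad u(t)=Fx(k\tau),\quad k\tau\le t<(k+1)\tau .
\end{equation}
We study the set of \emph{stabilizing sampling periods}
\[
\cS(A,B,F):=\Big\{\tau>0:\ \lim_{t\to\infty}\|x(t)\|=0\text{ for every }x(0)\in X\Big\}.
\]
The usual question is whether this set contains an interval $(0,\tau^*)$. We ask instead: \emph{which subsets of $(0,\infty)$ can it be?}

For matrices, $\cS(A,B,F)$ is open and contains such an interval. In infinite dimensions, exponential stability survives fast sampling for the classes treated in \cite{LRT,RT06}, though not in general \cite{RT02}. The corresponding problem for strong stability was raised in \cite{RTopen}. Wakaiki \cite{W1} considered Riesz-spectral generators whose eigenvalues approach the imaginary axis only at the origin, and do so inside a sector. His model example is
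\[
A_1:=\diag(-1,-1/2,-1/3,\dots)\quad\text{on }\ell^2 .
\]
He proved that all small periods are stabilizing if, in addition, the range of $B$ lies in the range of $A$ and $FA^{-1}B\ne-1$. A counterpart for polynomial stability, in which the eigenvalues approach the axis at infinity, is given in \cite{W2}. Both results are sufficient conditions for small $\tau$, and both use range conditions of the kind found in Paunonen's perturbation theory \cite{P14,P15}. We know of no earlier description of the sets $\cS(A,B,F)$.

We work in the setting of \cite{W1} without the two additional conditions, and we consider all $\tau>0$. Our first result is that power boundedness of the one-step operator $\Delta(\tau)$ then needs no separate hypothesis. A period is stabilizing exactly when $\Delta(\tau)$ has no eigenvalue of modulus at least one. Our second result is that, for holomorphic $(T(t))_{t\ge0}$, the sets $\cS(A,B,F)$ are exactly those of the form
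\[
(\text{closed subset of }(0,\infty))\setminus(\text{countable set}),
\]
and that each of them occurs with $A=A_1$. Our third result concerns holomorphic semigroups whose eigenvalues still approach the axis only at the origin, but in an arbitrary manner. The possible sets are then exactly those of the form
\[
(F_\sigma\text{ subset of }(0,\infty))\setminus(\text{countable set}).
\]
The effect of the sector condition can therefore be read off from the set of periods.

There are related results on rank-one perturbations of operators. The spectra that such perturbations can produce are described in \cite{DH,H}. For a rank-one operator $K$, the set of $\alpha\in\C$ for which $T+\alpha K$ has no larger spectral radius than $T$ is studied in \cite{BDKMP}. Exceptional $G_\delta$ sets of coupling constants are familiar from the self-adjoint theory \cite{DMS}, and the resonances used in Section~\ref{sec:nonsector} are similar in spirit. Our first result passes from a first-order resolvent estimate to a bound on powers. For related resolvent tests see \cite{BN}, and for the failure of such a test for rank-one perturbations of unitary operators see \cite{NT}. As in \cite{P14,P15,W1}, we finish the proof of boundedness with the criterion of Gomilko and Shi--Feng.

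Section~\ref{sec:main} states the results. Section~\ref{sec:spectrum} examines how the eigenvalues of $\Delta(\tau)$ depend on $\tau$, and Section~\ref{sec:bounded} proves the stability test. Sections~\ref{sec:sector} and~\ref{sec:nonsector} construct systems with prescribed sets of stabilizing periods. Section~\ref{sec:conclusion} records what remains open.

\subsection*{Notation and terminology}
We put $\C_\alpha:=\{\re\lambda>\alpha\}$, $\D_r:=\{|\lambda|<r\}$, $\T:=\partial\D_1$, and $\Sigma_\varphi:=\{\lambda\ne0:|\arg\lambda|<\varphi\}$. The spectrum, resolvent set, and resolvent of $A$ are written $\sigma(A)$, $\rho(A)$, and $R(\lambda,A)$. A continuous or discrete semigroup is \emph{strongly stable} if all its orbits tend to zero. Countable sets may be finite or empty. An $F_\sigma$ set is a countable union of closed sets, and a $G_\delta$ set is a countable intersection of open sets. We write $p\lesssim q$ if $p\le Cq$ for a constant $C$, and $p\asymp q$ if $p\lesssim q\lesssim p$.

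\section{Sampled-data system and its stabilizing periods}\label{sec:main}
\subsection{Basic facts}
A \emph{Riesz-spectral operator} is a closed operator with simple eigenvalues $\lambda_n$, $n\in\N$, which have finitely many accumulation points and whose eigenvectors form a Riesz basis \cite[Section~3.2]{CZ}. All properties considered below are invariant under similarity. We may therefore take
\[
X=\ell^2,\qquad A=\diag(\lambda_n),\qquad Bu=bu,\qquad Fx=\sum_n f_nx_n\qquad(b,f\in\ell^2).
\]
The state of \eqref{eq:sys} satisfies $x((k+1)\tau)=\Delta(\tau)x(k\tau)$, where
\[
\Delta(\tau):=T(\tau)+\int_0^\tau T(t)BF\,dt .
\]
By \cite[Proposition~2.2]{W1}, $\tau\in\cS(A,B,F)$ if and only if $(\Delta(\tau)^k)_{k\in\N}$ is strongly stable. We use two standard theorems for operators on Hilbert spaces.

\begin{theorem}[\cite{AB,LV}]\label{thm:ABLV}
A bounded semigroup is strongly stable if its generator has countable spectrum and no eigenvalue on $i\R$. The powers of a power bounded operator are strongly stable if it has countable spectrum and no eigenvalue on $\T$.
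\end{theorem}

\begin{theorem}[{\cite{G,SF} and \cite[Theorem~II.1.12]{E}}]\label{thm:GSF}
Let $K$ be a bounded operator.
\begin{enumerate}
\item $K$ is power bounded if $\sigma(K)\subset\overline{\D_1}$ and, for every $x$,
\[
\sup_{r>1}\,(r-1)\int_0^{2\pi}\big(\|R(re^{i\theta},K)x\|^2+\|R(re^{i\theta},K)^*x\|^2\big)\,d\theta<\infty .
\]
\item $(e^{tK})_{t\ge0}$ is bounded if $\C_0\subset\rho(K)$ and, for every $x$,
\[
\sup_{r>0}\,r\int_\R\big(\|R(r+i\omega,K)x\|^2+\|R(r+i\omega,K)^*x\|^2\big)\,d\omega<\infty .
\]
\end{enumerate}
\end{theorem}

The delta form \cite{MG} allows us to treat continuous time as the case $\tau=0$. Suppose that no $\lambda_n$ is zero. Put $a_\tau(\lambda):=(e^{\tau\lambda}-1)/\tau$ for $\tau>0$ and $a_0(\lambda):=\lambda$, and define
\[
A_\tau:=\diag\big(a_\tau(\lambda_n)\big),\qquad b^\tau_n:=\frac{a_\tau(\lambda_n)}{\lambda_n}\,b_n,\qquad K_\tau:=A_\tau+b^\tau F .
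\]
Then $K_0=A+BF$, and $\Delta(\tau)=I+\tau K_\tau$ for $\tau>0$. For $\lambda\in\rho(A_\tau)$, set
\[
u_\lambda:=R(\lambda,A_\tau)b^\tau,\qquad v_\lambda:=FR(\lambda,A_\tau),\qquad D_\tau(\lambda):=1-Fu_\lambda .
\]
If $D_\tau(\lambda)=0$, then $\lambda$ is an eigenvalue of $K_\tau$. Otherwise $\lambda\in\rho(K_\tau)$ and
\begin{equation}\label{eq:SMW}
R(\lambda,K_\tau)=R(\lambda,A_\tau)+\frac{u_\lambda v_\lambda}{D_\tau(\lambda)},\qquad FR(\lambda,K_\tau)=\frac{v_\lambda}{D_\tau(\lambda)} .
\end{equation}

\subsection{Main results}
\begin{assumption}
The operator $A$ is Riesz-spectral, and we impose conditions from the following list.
\begin{itemize}
\item[(A1)] For some $\alpha>0$ and $\delta\in(0,\pi/2]$, only finitely many $\lambda_n$ lie in $\C_{-\alpha}\cap\Sigma_{\pi/2+\delta}$.
\item[(A1$'$)] For some $\alpha>0$ and every $\eta>0$, only finitely many $\lambda_n$ lie in $\C_{-\alpha}\setminus\D_\eta$.
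\item[(A2)] No $\lambda_n$ lies on $i\R$.
\item[(A3)] The origin is an accumulation point of $(\lambda_n)$.
\item[(A4)] $A+BF$ generates a strongly stable semigroup.
\end{itemize}
\end{assumption}

The sector condition (A1) implies (A1$'$) with a smaller $\alpha$, because the eigenvalues have finitely many accumulation points.

Taken together, (A1)--(A4) are equivalent to the first four hypotheses of \cite{W1}. There, the fourth is expressed through the hypotheses of Theorem~\ref{thm:ABLV}, the equality $\sigma(K_0)\cap i\R=\{0\}$, and a bound on $R(i\omega,K_0)$ for $|\omega|>1$. These follow from our conditions and \eqref{eq:SMW}, since $0$ is in the essential spectrum of $A$, $R(i\omega,A)$ is bounded for $|\omega|\ge1$, and $D_0(i\omega)\to1$ as $|\omega|\to\infty$. The remaining hypotheses of \cite{W1}, which we do not impose, are
\begin{equation}\label{eq:extra}
\sum_n|b_n/\lambda_n|^2<\infty,\qquad\sum_n b_nf_n/\lambda_n\ne-1 .
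\end{equation}

\begin{theorem}\label{thm:test}
Assume {\rm(A1)--(A4)}, and let $\tau>0$ be arbitrary. Then $\tau\in\cS(A,B,F)$ if and only if $\Delta(\tau)$ has no eigenvalue $z$ with $|z|\ge1$. Moreover, $\cS(A,B,F)$ is a $G_\delta$ set.
\end{theorem}

\begin{theorem}\label{thm:sector}
For a set $\mathcal T\subset(0,\infty)$, the following are equivalent.
\begin{enumerate}
\item $\mathcal T=\cS(A,B,F)$ for a system that satisfies {\rm(A1)--(A4)} and for which $(T(t))_{t\ge0}$ is holomorphic.
\item $\mathcal T=\mathcal K\setminus\mathcal C$, where $\mathcal K$ is closed in $(0,\infty)$ and $\mathcal C$ is countable.
\item $\mathcal T=\cS(A_1,B,F)$ for some real $b,f\in\ell^2$ such that {\rm(A4)} holds.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:nonsector}
For a set $\mathcal T\subset(0,\infty)$, the following are equivalent.
\begin{enumerate}
\item $\mathcal T=\cS(A,B,F)$ for a system that satisfies {\rm(A1$'$)} and {\rm(A2)--(A4)} and for which $(T(t))_{t\ge0}$ is holomorphic.
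\item $\mathcal T=\mathcal E\setminus\mathcal C$, where $\mathcal E\subset(0,\infty)$ is an $F_\sigma$ set and $\mathcal C$ is countable.
\item $\mathcal T=\cS(A,B,F)$ for a system that satisfies {\rm(A4)} and in which $A$ is a compact diagonal operator with distinct eigenvalues in the open left half-plane.
\end{enumerate}
\end{theorem}

In both classifications, c) obviously implies a).

\begin{example}
With $A=A_1$ and a strongly stable continuous-time loop, the set of stabilizing periods can be empty, a single point, a Cantor set, or the set of positive irrationals. The positive rationals do not form a $G_\delta$ set. They are therefore impossible under (A1)--(A4), but they occur in Theorem~\ref{thm:nonsector}. The positive Liouville numbers occur in neither classification, since they form a residual null set and every null $F_\sigma$ set is meager.
\end{example}

\section{Spectrum and sampling period}\label{sec:spectrum}
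Let $\mathcal P$ be the set of $\tau>0$ for which $\Delta(\tau)$ is power bounded. Let $\mathcal U$ and $\mathcal V$ be the sets of $\tau>0$ for which $\Delta(\tau)$ has an eigenvalue on $\T$ and outside $\overline{\D_1}$, respectively.

\begin{proposition}\label{prop:spec}
Assume {\rm(A1$'$)} and {\rm(A2)--(A4)}.
\begin{enumerate}
\item For $\tau>0$, every $z\in\sigma(\Delta(\tau))\setminus\{1\}$ with $|z|\ge1$ is an isolated eigenvalue, and $1$ is not an eigenvalue. Moreover, $\cS(A,B,F)=\mathcal P\setminus\mathcal U$.
\item $\mathcal V$ is open, and $\mathcal P$ and $\mathcal U$ are $F_\sigma$ sets.
\item If $(T(t))_{t\ge0}$ is holomorphic, then $\mathcal U$ is the union of an open set and a countable set.
\end{enumerate}
\end{proposition}

\begin{proof}
a) By (A1$'$), $zI-T(\tau)$ is Fredholm on the connected set $\{|z|>e^{-\alpha\tau}\}\setminus\{1\}$. So is its rank-one perturbation $zI-\Delta(\tau)$, which is invertible for large $|z|$. The analytic Fredholm theorem gives the first assertion.

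If $K_\tau x=0$, then $\lambda_nx_n+b_nFx=0$ for all $n$, because $a_\tau(\lambda_n)\ne0$ by (A2). Thus $x\in\ker(A+BF)=\{0\}$. The formula for $\cS(A,B,F)$ now follows from Theorem~\ref{thm:ABLV} and the uniform boundedness principle.

b) Fix $\tau_0>0$ and $z_0\ne1$ with $|z_0|\ge1$. The set $J:=\{n:e^{\tau_0\lambda_n}=z_0\}$ is finite, and it is empty if $|z_0|=1$. By (A1$'$), the numbers $z-e^{\tau\lambda_n}$, $n\notin J$, are uniformly bounded away from zero for $(z,\tau)$ near $(z_0,\tau_0)$. Hence
\[
\chi(z,\tau):=\prod_{n\in J}\Big(1-\frac{e^{\tau\lambda_n}}z\Big)\cdot\Big(1-\sum_n\frac{e^{\tau\lambda_n}-1}{\lambda_n}\,\frac{b_nf_n}{z-e^{\tau\lambda_n}}\Big)
\]
extends to a continuous function near $(z_0,\tau_0)$ that is holomorphic in $z$. Let $T_J(\tau)$ be $T(\tau)$ with the entries indexed by $J$ replaced by zero. Then $\chi(z,\tau)$ is the determinant of $(zI-\Delta(\tau))R(z,T_J(\tau))$, a finite-rank perturbation of the identity. It therefore vanishes exactly when $z$ is an eigenvalue of $\Delta(\tau)$. Rouch\'e's theorem shows that $\mathcal V$ is open. Continuity of $\chi$ shows that
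\[
\Gamma:=\{(z,\tau)\in(\T\setminus\{1\})\times(0,\infty):z\text{ is an eigenvalue of }\Delta(\tau)\}
\]
is relatively closed, hence $\sigma$-compact. Its projection $\mathcal U$ is thus an $F_\sigma$ set. Finally, $\tau\mapsto\Delta(\tau)^k$ is strongly continuous, so $\mathcal P=\bigcup_{j\in\N}\bigcap_{k\in\N}\{\tau:\|\Delta(\tau)^k\|\le j\}$ is an $F_\sigma$ set.

c) Now $T(\tau)$ and $\int_0^\tau T(t)B\,dt$ are real-analytic in $\tau>0$ with respect to the operator norm. Hence $\Gamma$ is a real-analytic subset of $(\T\setminus\{1\})\times(0,\infty)$. Its connected components form a locally finite, hence countable, family \cite[Section~2]{BM}. Each component projects onto an interval or a point. The interiors of these projections cover all but countably many points of $\mathcal U$.
\end{proof}

An $F_\sigma$ set minus an open set is again an $F_\sigma$ set. The proposition thus proves a)~$\Rightarrow$~b) in Theorem~\ref{thm:nonsector}.

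\section{Automatic power boundedness}\label{sec:bounded}
In this section we assume (A1)--(A3) and, until the proof of Theorem~\ref{thm:test}, that $b,f\ne0$. Constants may depend on the system and on $\tau$. For $r>0$, define
\[
\beta_\tau(r)^2:=\sum_n\frac{|b^\tau_n|^2}{(r+|a_\tau(\lambda_n)|)^2},\qquad
\gamma_\tau(r)^2:=\sum_n\frac{|f_n|^2}{(r+|a_\tau(\lambda_n)|)^2},\qquad m:=\beta_0\gamma_0 .
\]
Theorem~\ref{thm:test} will follow from part a) of the next result. Part b) is needed for the constructions.

\begin{theorem}\label{thm:bounded}
Suppose that $A+BF$ is injective and that
\begin{equation}\label{eq:K}
|D_0(\lambda)|\gtrsim m(|\lambda|)\re\lambda\qquad\text{for all sufficiently small }\lambda\in\C_0 .
\end{equation}
\begin{enumerate}
\item If $\tau>0$ and $\sigma(\Delta(\tau))\subset\D_1\cup\{1\}$, then $\Delta(\tau)$ is power bounded.
\item If $A$ is bounded and $\sigma(A+BF)\cap\overline{\C_0}\subset\{0\}$, then $A+BF$ generates a bounded semigroup.
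\end{enumerate}
\end{theorem}

We first prove an almost-orthogonality estimate.

\begin{lemma}\label{lem:Bessel}
Let $t_n>0$, $0\ne f\in\ell^2$, and $\gamma(r)^2:=\sum_n|f_n|^2/(r+t_n)^2$. Let $r_1>r_2>\cdots$ be a finite or infinite positive sequence such that, for some $q\in(0,1)$,
\[
\gamma(r_j)\lesssim q^{k-j}\gamma(r_k),\qquad r_k\gamma(r_k)\lesssim q^{k-j}r_j\gamma(r_j)\qquad(j\le k).
\]
Then
\[
\sum_j\frac1{\gamma(r_j)^2}\Big(\sum_n\frac{|f_nx_n|}{r_j+t_n}\Big)^2\lesssim\|x\|^2\qquad\forall x\in\ell^2 .
\]
\end{lemma}

\begin{proof}
An infinite sequence $(r_k)$ with these properties tends to zero. Put $r_0:=\infty$, and $r_{k+1}:=0$ if the sequence ends at $r_k$. The sets $J_k:=\{n:r_{k+1}<t_n\le r_k\}$, $k\ge0$, then partition $\N$. For $n\in J_k$,
\[
\frac1{r_j+t_n}\le\frac2{r_{k+1}+t_n}\quad\text{if }k<j,\qquad
\frac1{r_j+t_n}\le\frac{2r_k}{r_j(r_k+t_n)}\quad\text{if }k\ge j .
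\]
So the restriction of $\big(|f_n|/((r_j+t_n)\gamma(r_j))\big)_n$ to $J_k$ has norm $\lesssim q^{|j-k|}$. The $j$th term of the sum to be estimated is therefore $\lesssim\big(\sum_kq^{|j-k|}\|x|_{J_k}\|\big)^2$. Young's inequality completes the proof.
\end{proof}

Next we compare the sampled data with the continuous-time data. Fix $\tau\ge0$ and write $a_n:=a_\tau(\lambda_n)$. If $\tau>0$, then (A1$'$) and (A2) give
\begin{equation}\label{eq:an}
|a_n|\asymp\min\{1,|\lambda_n|\},\qquad|a_n/\lambda_n-1|\lesssim|a_n| .
\end{equation}
It follows that $\beta_\tau\asymp\beta_0$ and $\gamma_\tau\asymp\gamma_0$ on $(0,1]$. Indeed, the terms with $|\lambda_n|\le1$ are comparable, the other terms have bounded sums, and all four functions are bounded below.

Put $\varphi_0:=\pi/2+\delta/2$. By (A1) and \eqref{eq:an}, there is $\eta_0\in(0,1)$ such that, on $W:=\Sigma_{\varphi_0}\cap\D_{\eta_0}$,
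\begin{equation}\label{eq:dist}
|\lambda-a_n|\asymp|\lambda|+|a_n|,\qquad|\lambda-\lambda_n|\asymp|\lambda|+|\lambda_n| .
\end{equation}
Note that $D_\tau'(\lambda)=v_\lambda u_\lambda$ and $D_\tau''(\lambda)=-2v_\lambda R(\lambda,A_\tau)u_\lambda$. For $\lambda\in W$ and $r=|\lambda|$, we obtain $\|R(\lambda,A_\tau)\|\lesssim1/r$ and
\begin{equation}\label{eq:basic}
\|u_\lambda\|\asymp\beta_\tau(r),\quad\|v_\lambda\|\asymp\gamma_\tau(r),\quad|D_\tau'(\lambda)|\lesssim m(r),\quad|D_\tau''(\lambda)|\lesssim m(r)/r .
\end{equation}
Moreover,
\begin{equation}\label{eq:compare}
|D_\tau(\lambda)-D_0(\lambda)|=\Big|\sum_n\frac{\lambda\,(a_n/\lambda_n-1)\,b_nf_n}{(\lambda-a_n)(\lambda-\lambda_n)}\Big|
\lesssim r\sum_n\frac{|b_nf_n|}{r+|\lambda_n|}\lesssim r\,m(r)^{1/2},
\end{equation}
because the last sum is bounded both by $\|b\|\gamma_0(r)$ and by $\|f\|\beta_0(r)$.

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
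We prove both parts at once, taking $\tau=0$ for b). Step~1 shows that the zeros of $D_\tau$ near the imaginary axis are uniformly simple. Step~2 shows that the associated spectral projections are almost orthogonal, and Step~3 estimates the resolvent.

\emph{Step 1:} We claim that there are $\varphi_1\in(\pi/2,\varphi_0)$ and $\eta_1\in(0,\eta_0)$ such that
\begin{equation}\label{eq:simple}
|D_\tau(\lambda)|+|\lambda|\,|D_\tau'(\lambda)|\gtrsim|\lambda|\,m(|\lambda|)\qquad\forall\lambda\in W_1:=\Sigma_{\varphi_1}\cap\D_{\eta_1}.
\end{equation}
Put $M(r):=rm(r)+|D_0(r)|$. Then
\begin{equation}\label{eq:littleo}
r\,m(r)^{1/2}=o(M(r))\qquad(r\downarrow0).
\end{equation}
This is clear if $m(r)\to\infty$. Otherwise the monotone function $m$ is bounded, so $x:=(b_n/\lambda_n)_n\in\ell^2$, and $D_0(r)\to1+Fx$ by dominated convergence. Since $(A+BF)x=(1+Fx)b$, injectivity gives $1+Fx\ne0$, and \eqref{eq:littleo} follows again.

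Consider $h_r(\zeta):=D_0(r\zeta)/M(r)$. We have $|h_r(1)|\le1$, and $m(r|\zeta|)/m(r)$ lies between $1$ and $|\zeta|^{-2}$. By \eqref{eq:basic} for $\tau=0$, therefore, $|h_r'|\lesssim rm(r)/M(r)\le1$ on each compact subset of $\Sigma_{\varphi_0}$ for small $r$. So every sequence $r\to0$ has a subsequence along which $h_r\to h$ locally uniformly on $\Sigma_{\varphi_0}$ and $rm(r)/M(r)\to\kappa\in[0,1]$.

If $\kappa=0$, then $h$ is a constant of modulus one. If $\kappa>0$, then \eqref{eq:K} gives
\[
|h(\zeta)|\gtrsim\kappa\min\{1,|\zeta|^{-2}\}\re\zeta\qquad\forall\zeta\in\C_0 .
\]
In either case, $h$ and $h'$ have no common zero in $\overline{\C_0}\setminus\{0\}$. By \eqref{eq:compare} and \eqref{eq:littleo}, the functions $D_\tau(r\zeta)/M(r)$ have the same limit $h$.

If the claim were false, the ratio of the two sides of \eqref{eq:simple} would tend to zero along points $r_k\zeta_k$ with $r_k\to0$, $|\zeta_k|=1$, and $\zeta_k\to\zeta\in\overline{\C_0}$. This would give $h(\zeta)=h'(\zeta)=0$, a contradiction.

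\emph{Step 2:} Let $\mathcal Z$ be the set of zeros of $D_\tau$ in $W_1$. For $\mu\in\mathcal Z$, put $Q_\mu:=u_\mu v_\mu/D_\tau'(\mu)$. We claim that
\begin{equation}\label{eq:Q}
\sum_{\mu\in\mathcal Z}\big(\|Q_\mu x\|^2+\|Q_\mu^*x\|^2\big)\lesssim\|x\|^2 .
\end{equation}
Let $\mu,\mu'\in\mathcal Z$ be distinct, with $r:=|\mu|\ge r':=|\mu'|$. The resolvent identity gives $v_{\mu'}u_\mu=0$, whereas $|v_\mu u_\mu|\gtrsim m(r)$ by \eqref{eq:simple}. Testing on $u_\mu$, we find that
\begin{equation}\label{eq:minimal}
\|v_\mu-v_{\mu'}\|\gtrsim\gamma_\tau(r),\qquad\|\mu v_\mu-\mu'v_{\mu'}\|\gtrsim r\gamma_\tau(r).
\end{equation}
Put $t_n:=|a_n|$. By \eqref{eq:dist}, the $n$th coefficients of these two functionals have moduli comparable to
\begin{equation}\label{eq:coeff}
\frac{|\mu-\mu'|\,|f_n|}{(r+t_n)(r'+t_n)}\qquad\text{and}\qquad\frac{t_n|\mu-\mu'|\,|f_n|}{(r+t_n)(r'+t_n)},
\end{equation}
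respectively. If $r'\ge r/2$, the first inequality in \eqref{eq:minimal} thus forces $|\mu-\mu'|\gtrsim r$. Hence the number of points of $\mathcal Z$ in a dyadic annulus is uniformly bounded. It follows that $\mathcal Z$ is a finite union of sequences, in each of which the modulus is at least halved at every step.

If $r'\le r/2$, then $|\mu-\mu'|\le3(r-r')$, and the quantities in \eqref{eq:coeff} are at most
\[
3|f_n|\Big(\frac1{r'+t_n}-\frac1{r+t_n}\Big)\qquad\text{and}\qquad3|f_n|\Big(\frac r{r+t_n}-\frac{r'}{r'+t_n}\Big).
\]
Since $(p-p')^2\le p^2-p'^2$ for $p\ge p'\ge0$, it follows from \eqref{eq:minimal} that
\[
\gamma_\tau(r)^2\lesssim\gamma_\tau(r')^2-\gamma_\tau(r)^2,\qquad
r^2\gamma_\tau(r)^2\lesssim r^2\gamma_\tau(r)^2-r'^2\gamma_\tau(r')^2 .
\]
So $\gamma_\tau(r)\le q\gamma_\tau(r')$ and $r'\gamma_\tau(r')\le qr\gamma_\tau(r)$ with a fixed $q<1$, and Lemma~\ref{lem:Bessel} applies to each of the finitely many sequences. As $\|Q_\mu x\|\lesssim|v_\mu x|/\gamma_\tau(|\mu|)$, this proves the first half of \eqref{eq:Q}. Interchanging the roles of $f$ and $b^\tau$ proves the second half.

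\emph{Step 3:} Fix $\varphi_2\in(\pi/2,\varphi_1)$ and a sufficiently small $\epsilon>0$. Let $\lambda\in\Sigma_{\varphi_2}\setminus\mathcal Z$ with $r:=|\lambda|<\eta_1/2$. If $|D_\tau(\lambda)|\ge\epsilon rm(r)$, then $\|R(\lambda,K_\tau)\|\lesssim1/r$ by \eqref{eq:SMW}.

Otherwise, \eqref{eq:simple} gives $|D_\tau'(\lambda)|\ge cm(r)$ with $c>0$ independent of $\epsilon$. The closed disk $|\lambda'-\lambda|\le3\epsilon r/c$ lies in $W_1$. On its boundary, \eqref{eq:basic} yields
\[
|D_\tau(\lambda')-D_\tau'(\lambda)(\lambda'-\lambda)|\le\big(\epsilon+O(\epsilon^2)\big)rm(r)<|D_\tau'(\lambda)(\lambda'-\lambda)| .
\]
By Rouch\'e's theorem, the disk contains some $\mu\in\mathcal Z$. By Taylor's formula and the resolvent identity, $D_\tau(\lambda)/(\lambda-\mu)$, $u_\lambda$, and $v_\lambda$ differ from $D_\tau'(\mu)$, $u_\mu$, and $v_\mu$ by relative errors $O(|\lambda-\mu|/r)$. Hence
\[
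R(\lambda,K_\tau)=\frac{Q_\mu}{\lambda-\mu}+O(1/r).
\]
In both cases,
\begin{equation}\label{eq:resest}
\|R(\lambda,K_\tau)x\|^2\lesssim\frac{\|x\|^2}{|\lambda|^2}+\sum_{\mu\in\mathcal Z}\frac{\|Q_\mu x\|^2}{|\lambda-\mu|^2},
\end{equation}
and the same holds for the adjoints.

Let $\Omega:=\{\lambda:|1+\tau\lambda|>1\}$ if $\tau>0$, and $\Omega:=\C_0$ if $\tau=0$. All sufficiently small points of $\Omega$ lie in $\Sigma_{\varphi_2}$. On the rest of $\Omega$, the spectral hypothesis and the boundedness of $K_\tau$ give $\|R(\lambda,K_\tau)\|\lesssim1/|\lambda|$. Thus \eqref{eq:resest} holds throughout $\Omega$. Also $\mathcal Z\cap\Omega=\emptyset$, and $R(1+\tau\lambda,\Delta(\tau))=\tau^{-1}R(\lambda,K_\tau)$ for $\tau>0$. Finally,
\[
(r-1)\int_0^{2\pi}\frac{d\theta}{|re^{i\theta}-z|^2}\le\pi\quad(|z|\le1<r),\qquad
r\int_\R\frac{d\omega}{|r+i\omega-\mu|^2}\le\pi\quad(\re\mu\le0<r).
\]
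Therefore \eqref{eq:Q} and \eqref{eq:resest} verify the conditions of Theorem~\ref{thm:GSF}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
If $b=0$ or $f=0$, then $\Delta(\tau)=T(\tau)$ and every period is stabilizing by (A4). So let $b,f\ne0$. By (A4), $K_0$ is injective and $\|R(\lambda,K_0)\|\lesssim1/\re\lambda$ on $\C_0$. For $\lambda\in W\cap\C_0$, \eqref{eq:SMW} and \eqref{eq:basic} give
\[
\frac{m(|\lambda|)}{|D_0(\lambda)|}\asymp\|R(\lambda,K_0)-R(\lambda,A)\|\lesssim\frac1{\re\lambda},
\]
which is \eqref{eq:K}. If $\tau\notin\mathcal U\cup\mathcal V$, then $\sigma(\Delta(\tau))\subset\D_1\cup\{1\}$ by Proposition~\ref{prop:spec}~a). Theorem~\ref{thm:bounded} gives $\tau\in\mathcal P$, so $\tau$ is stabilizing. The converse is obvious. Hence
\begin{equation}\label{eq:SUV}
\cS(A,B,F)=(0,\infty)\setminus(\mathcal U\cup\mathcal V),
\end{equation}
which is a $G_\delta$ set by Proposition~\ref{prop:spec}~b).
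\end{proof}

Formula \eqref{eq:SUV} and Proposition~\ref{prop:spec}~b),~c) prove a)~$\Rightarrow$~b) in Theorem~\ref{thm:sector}.

\section{Realization under the sector condition}\label{sec:sector}
\begin{theorem}\label{thm:real}
Let $I_n=[\tau_n^-,\tau_n^+]$, $n\in\N$, where $0<\tau_n^-\le\tau_n^+\le c_1n$ for some constant $c_1$. There are real $b,f\in\ell^2$ such that $A_1+BF$ generates a strongly stable semigroup and
\[
\cS(A_1,B,F)=(0,\infty)\setminus\bigcup_nI_n .
\]
\end{theorem}

This gives b)~$\Rightarrow$~c) in Theorem~\ref{thm:sector}. Indeed, the complement of $\mathcal K\setminus\mathcal C$ in $(0,\infty)$ is a countable union of compact intervals, some of which may be points. If it is empty, take $F=0$. Otherwise, the bound $\tau_n^+\le c_1n$ is arranged by inserting sufficiently many repetitions of the first interval.

The idea of the construction is as follows. When $\sum_nb_nf_n/\lambda_n=-1$, the sampling period acts on very slow modes like a loop gain. For each $n$ we use three modes, much slower than all those used before, to form a loop that is unstable on one narrow interval of gains. A fixed-point argument then matches all these intervals with the $I_n$ simultaneously.

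\subsection{A third-order loop}
For small real $e_1,e_2$, consider
\[
k(\zeta):=\frac{(12+e_2)\zeta^2+(5+e_1)\zeta+282}{(\zeta+1)(\zeta+2)(\zeta+3)}=\sum_{j=1}^3\frac{\kappa_j}{\zeta+j}.
\]
The residues $\kappa_j$ are real and satisfy $|\kappa_j|\asymp1$. Uniformly in $e_1,e_2$,
\begin{equation}\label{eq:k}
k(0)=47,\qquad|k(\zeta)-47|\lesssim|\zeta|,\qquad|k(\zeta)|\lesssim\frac1{1+|\zeta|}\qquad(\re\zeta\ge0).
\end{equation}
For $y\ge0$, the zeros of $1+y+k$ are the roots of
\[
(1+y)\zeta^3+(18+6y+e_2)\zeta^2+(16+11y+e_1)\zeta+288+6y .
\]
The Hurwitz determinant of this cubic is
\[
(18+6y+e_2)(16+11y+e_1)-(1+y)(288+6y)=60\big(y^2+\xi(y)\big),
\]
where
\[
60\,\xi(y):=(6e_1+11e_2)y+18e_1+16e_2+e_1e_2 .
\]
Near the origin, $(e_1,e_2)\mapsto\xi$ is a diffeomorphism onto a neighborhood of zero in the plane of real affine functions. We use $\xi$ as the parameter, fix a norm $|\xi|$, and write $k_\xi$ and $\kappa_j(\xi)$.

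Let $\xi=0$. For $y>0$, all roots lie in the open left half-plane by the Routh--Hurwitz test. For $y=0$, the cubic is $(\zeta+18)(\zeta^2+16)$. For small $(y,\xi)$, let $\zeta_\xi(y)$ be the root near $4i$. The Hurwitz determinant equals $-(1+y)^2$ times the product of the three pairwise sums of the roots. Hence there is a smooth positive function $V$ with
\begin{equation}\label{eq:V}
V(y,\xi)\re\zeta_\xi(y)=-y^2-\xi(y).
\end{equation}

\begin{lemma}\label{lem:local}
There are a closed disk $U$ with center $4i$ and radius at most $1/2$, a number $\epsilon\in(0,1/4]$, and a closed ball $\Xi$ around $\xi=0$ such that the following hold, uniformly in $\xi\in\Xi$.
\begin{enumerate}
\item Suppose that $e(\zeta,y)$ and its first two $y$-derivatives are continuous on $\{|\zeta-4i|<1\}\times[0,\epsilon]$, holomorphic in $\zeta$, and bounded by $\eta\le\epsilon$. Then $1+y+k_\xi(\zeta)+e(\zeta,y)$ has exactly one zero $\zeta(y)$ in $U$, its modulus is $\asymp|\zeta-\zeta(y)|$ on $U$, and
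\[
V(y,\xi)\re\zeta(y)=-y^2-\xi(y)+E(y),\qquad\|E\|_{C^2[0,\epsilon]}\lesssim\eta .
\]
\item For $y\ge0$ and $\re\zeta\ge0$, we have $|1+y+k_\xi(\zeta)|\gtrsim1+y$, unless $y\le\epsilon/4$ and one of $\zeta,\bar\zeta$ lies in $U$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) Choose $U$ so that $|k_0'-k_0'(4i)|\le|k_0'(4i)|/4$ on $U$. If $\epsilon$ is small and $|\xi|\le\epsilon$, then Cauchy's estimates show that the $\zeta$-derivative of $1+y+k_\xi+e$ is within $|k_0'(4i)|/2$ of $k_0'(4i)\ne0$ on $U$. This function is therefore bi-Lipschitz on $U$. It has a zero in the interior of $U$ by Rouch\'e's theorem, and $\zeta(y)-\zeta_\xi(y)=O(\eta)$. Differentiating the equations for $\zeta(y)$ and $\zeta_\xi(y)$ twice, and using Cauchy's estimates for the $\zeta$-derivatives of $e$ and $\partial_ye$, we get the same bound in $C^2[0,\epsilon]$. Now apply \eqref{eq:V}.

b) For large $y$, this follows from \eqref{eq:k}. For bounded $y$ and $\xi=0$, it follows by compactness, since the only zeros of $1+y+k_0(\zeta)$ with $y\ge0$ and $\zeta\in\overline{\C_0}\cup\{\infty\}$ are $(y,\zeta)=(0,\pm4i)$. The bound persists on a sufficiently small ball $\Xi$.
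\end{proof}

\subsection{Construction of the system}
Let $N\ge48$ be a large multiple of $6$, and put
\[
L_n:=N^{10^n}\quad(n\ge0),\qquad P_n:=48^{n-1}N\quad(n\ge1).
\]
Then
\begin{equation}\label{eq:scales}
L_n=L_{n-1}^{10},\qquad P_n\le L_{n-1},\qquad N+47\sum_{j=1}^{n-1}P_j=P_n .
\end{equation}
Take $(\xi_n)\in\Xi^\N$. In the estimates of this subsection, the constants are independent of $N$, $n$, $\tau$, and $(\xi_n)$.

We use $l\in\N$ to index the mode of $A_1$ with eigenvalue $-1/l$. \emph{Group $0$} consists of the index $N$, and \emph{group $n\ge1$} consists of $L_n$, $L_n/2$, and $L_n/3$. Define weights by
\[
p_N:=1,\qquad p_{L_n/j}:=\frac{P_n}{L_n}\kappa_j(\xi_n)\quad(n\ge1,\ j=1,2,3),
\]
and $p_l:=0$ for all other $l$. By \eqref{eq:scales},
\begin{equation}\label{eq:tail}
\sum_{l>L_n}|p_l|\lesssim L_n^{-9}\qquad(n\ge0).
\end{equation}
In particular, $p_*:=\sum_lp_l=1+O(N^{-9})$. We define $b,f\in\ell^2$ by
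\[
b_l:=(|p_l|/l)^{1/2},\qquad f_l:=\operatorname{sgn}(p_l)\,b_l/p_* .
\]
For $\tau>0$, put
\[
\theta_l(\tau):=\frac\tau{1-e^{-\tau/l}},\qquad\vartheta_l(\tau):=\theta_l(\tau)-\frac\tau2=\frac\tau2\coth\frac\tau{2l},
\]
and let $\theta_l(0)=\vartheta_l(0):=l$. Then $\vartheta_l$ increases with $l$, and
\[
\tfrac12\le\theta_l'\le1,\qquad|\theta_l''|\lesssim1,\qquad\tau\le\theta_l\le l+\tau,\qquad\max\{l,\theta_l/2\}\le\vartheta_l\le\theta_l .
\]
Since $a_\tau(-1/l)=-1/\theta_l$, we have $p_*D_\tau(\lambda)=\sum_lp_l\lambda\theta_l/(1+\lambda\theta_l)$. In the variable $s:=\lambda/(1+\tau\lambda/2)$, this becomes
\begin{equation}\label{eq:H}
p_*D_\tau(\lambda)=sH_\tau(s),\qquad H_\tau(s):=\sum_l\frac{p_l\theta_l}{1+s\vartheta_l}.
\end{equation}
For $\tau>0$ and $z=1+\tau\lambda$, we have $s=\frac2\tau\frac{z-1}{z+1}$. Thus $|z|\ge1$ corresponds to $\re s\ge0$, with $z=1$ corresponding to $s=0$ and $z=-1$ to $s=\infty$.

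The gain seen by group $n\ge1$ is described by
\[
\Theta_n(\tau):=\sum_{l\le L_{n-1}}p_l\theta_l(\tau),\qquad y_n(\tau):=\frac{\Theta_n(\tau)}{P_n}-1 .
\]
By \eqref{eq:k}, \eqref{eq:scales}, and \eqref{eq:tail}, for large $N$,
\begin{equation}\label{eq:Theta}
\Theta_n(0)=P_n,\qquad\tfrac14\le\Theta_n'\le2,\qquad|\Theta_n''|\lesssim1 .
\end{equation}
So $y_n$ is an increasing diffeomorphism of $[0,\infty)$ onto itself.

The next lemma locates all possible unstable zeros, for all periods at once.

\begin{lemma}\label{lem:global}
Let $N$ be large, $\tau\ge0$, and $\re s\ge0$.
\begin{enumerate}
\item $H_\tau(s)\ne0$ if $|s|\ge N^{-5}$, and $\lim_{s\to\infty}sH_\tau(s)\ne0$.
\item If $n\ge1$ and $L_n^{-5}\le|s|\le L_{n-1}^{-5}$, then $|H_\tau(s)|\gtrsim P_n$, unless $y_n(\tau)\le\epsilon$ and one of $L_ns$, $L_n\bar s$ lies in $U$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g:=\theta_N/(1+s\vartheta_N)$ be the term of group $0$. It satisfies
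\begin{equation}\label{eq:g}
|g|\ge\tfrac12\min\{\vartheta_N,1/|s|\}.
\end{equation}
For $l\ge N$,
\[
\Big|\frac{\theta_l}{1+s\vartheta_l}-\frac l{1+sl}\Big|=\frac{|\theta_l-l+sl\tau/2|}{|1+s\vartheta_l|\,|1+sl|}\le\frac{3\tau/2}{|1+s\vartheta_N|}\le\frac32|g| .
\]
Summing with the weights $p_l$ and using \eqref{eq:tail}, we obtain
\begin{equation}\label{eq:Happrox}
H_\tau(s)=\big(1+O(N^{-9})\big)g+\sum_{j\ge1}P_jk_{\xi_j}(L_js).
\end{equation}
By \eqref{eq:k}, the terms with $j>n$ contribute $O(L_n^{-9}/|s|)$.

a) By \eqref{eq:g}, the whole sum in \eqref{eq:Happrox} is $O(N^{-5}|g|)$. Hence $|H_\tau(s)|\ge|g|/2$. Moreover, $sg\to\theta_N/\vartheta_N\ge1$ as $s\to\infty$.

b) By \eqref{eq:k} and \eqref{eq:scales}, the terms with $j<n$ contribute $P_n-N+O(P_nL_{n-1}^{-4})$. Thus
\[
H_\tau(s)=\big(1+O(N^{-9})\big)g-N+P_n\big(1+k_{\xi_n}(L_ns)+O(N^{-4})\big).
\]
If $\tau>L_{n-1}^3$, then $|g|\ge L_{n-1}^3/4$ by \eqref{eq:g}. The other terms are $O(L_{n-1})$, so $|H_\tau(s)|\gtrsim P_n$.

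If $\tau\le L_{n-1}^3$, then $g=\theta_N(1+O(N^{-2}))$. With $y:=(\theta_N-N)/P_n\ge\tau/(2P_n)$, we get
\[
H_\tau(s)/P_n=1+y+k_{\xi_n}(L_ns)+O\big((1+y)N^{-2}\big).
\]
Now apply Lemma~\ref{lem:local}~b), and note that $y\le\epsilon/4$ implies $y_n(\tau)\le2\tau/P_n\le\epsilon$.
\end{proof}

In the exceptional region we need a finer estimate.

\begin{lemma}\label{lem:error}
For $n\ge1$, $|\zeta-4i|<1$, and $y=y_n(\tau)\in[0,\epsilon]$, define $\varepsilon_n$ by
\begin{equation}\label{eq:en}
H_\tau(\zeta/L_n)=P_n\big(1+y+k_{\xi_n}(\zeta)+\varepsilon_n(\zeta,y)\big).
\end{equation}
Then $|\partial_y^j\varepsilon_n|\lesssim P_n^{j-1}L_{n-1}^{-8}\le N^{-7}$ for $j=0,1,2$.
\end{lemma}

\begin{proof}
Put $s:=\zeta/L_n$ and $q_l(\tau):=\theta_l/(1+s\vartheta_l)$. We have $\tau\le4\epsilon P_n\le L_{n-1}$, and $|1+st|\gtrsim1+|s|t$ for $t\ge0$. Hence $|q_l|\lesssim L_n$, and differentiation gives $|q_l'|+|q_l''|\lesssim1$. By definition,
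\[
P_n\varepsilon_n=-\sum_{l\le L_{n-1}}p_l\frac{s\theta_l\vartheta_l}{1+s\vartheta_l}+\sum_{L_{n-1}<l\le L_n}p_l\big(q_l(\tau)-q_l(0)\big)+\sum_{l>L_n}p_lq_l(\tau).
\]
In the first sum, $\vartheta_l\le\theta_l\le2L_{n-1}$. Together with their first two $\tau$-derivatives, the three sums are therefore $O(L_{n-1}^2/L_n)$, $O(L_{n-1}^{-9}L_{n-1})$, and $O(L_n^{-9}L_n)$, respectively. All three bounds are $O(L_{n-1}^{-8})$. Finally, $|d\tau/dy|\lesssim P_n$ and $|d^2\tau/dy^2|\lesssim P_n^2$ by \eqref{eq:Theta}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
\emph{Step 1: Choice of the parameters.} For large $N$, Lemma~\ref{lem:local}~a) applies to \eqref{eq:en}. It gives a zero $\zeta_n(y)\in U$ and a function $E_n$ with $\|E_n\|_{C^2}\lesssim N^{-7}$. The numbers $y_n^\pm:=y_n(\tau_n^\pm)$ lie in $(0,2c_1/N]\subset(0,\epsilon)$. Let $\widehat E_n$ be the affine function that interpolates $E_n$ at $y_n^-$ and $y_n^+$, taken to be the tangent if these points coincide. Define affine functions
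\[
\Phi_n(y):=(y-y_n^-)(y-y_n^+)-y^2+\widehat E_n(y).
\]
Their coefficients are $O(c_1/N+N^{-7})$. So, for large $N$, the map $(\xi_n)\mapsto(\Phi_n)$ sends the compact convex set $\Xi^\N$ into itself.

This map is continuous for the product topology. Indeed, by \eqref{eq:tail}, coordinatewise convergence of the parameters implies convergence of $(p_l)$ in $\ell^1$. For fixed $n$, the formulas for $\Theta_n$ and $\varepsilon_n$ then give uniform convergence of these functions and their first derivatives on the relevant ranges. The implicit function theorem gives convergence of $E_n$ in $C^1$, and hence of $\widehat E_n$ and $\Phi_n$.

By the Schauder--Tychonoff theorem there is a fixed point, which we use from now on. The remainder formula for linear interpolation gives, for $y\in[0,\epsilon]$,
\begin{equation}\label{eq:sign}
\begin{split}
V(y,\xi_n)\re\zeta_n(y)&=-(y-y_n^-)(y-y_n^+)+E_n(y)-\widehat E_n(y)\\
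&=-(y-y_n^-)(y-y_n^+)\big(1+O(N^{-7})\big).
\end{split}
\end{equation}
Thus $\re\zeta_n(y_n(\tau))\ge0$ exactly when $\tau\in I_n$. Since $H_\tau(\bar s)=\overline{H_\tau(s)}$, Lemma~\ref{lem:global} and \eqref{eq:H} now give two conclusions:
\begin{itemize}
\item[(i)] $K_0$ has no spectrum in $\overline{\C_0}\setminus\{0\}$;
\item[(ii)] for $\tau>0$, $\Delta(\tau)$ has an eigenvalue $z\ne1$ with $|z|\ge1$ if and only if $\tau\in\bigcup_nI_n$.
\end{itemize}

\emph{Step 2: Stability in continuous time.} If $K_0x=0$, then $x_l=lb_lFx$. Since $\sum_ll^2b_l^2=\sum_ll|p_l|=\infty$, this forces $Fx=0$ and $x=0$. So $K_0$ is injective.

To verify \eqref{eq:K}, note that
\[
\beta_0(r)^2=p_*^2\gamma_0(r)^2=\sum_l\frac{l|p_l|}{(1+rl)^2}.
\]
Groups $0,\dots,n$ contribute $O(P_n)$ to this sum, and the later groups contribute $O(L_n^{-9}/r)$. At $r=1/L_n$, group $n$ contributes $\gtrsim P_n$. Therefore, for $n\ge1$,
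\begin{equation}\label{eq:gamma}
m(r)\lesssim P_n\quad(r\ge L_n^{-5}),\qquad\gamma_0(1/L_n)^2\asymp P_n .
\end{equation}
Let $\lambda\in\C_0$ with $L_n^{-5}\le|\lambda|\le L_{n-1}^{-5}$. By symmetry, assume that $\operatorname{Im}\lambda\ge0$. If $L_n\lambda\notin U$, then $|D_0(\lambda)|\gtrsim|\lambda|P_n$ by Lemma~\ref{lem:global}. If $L_n\lambda\in U$, then Lemma~\ref{lem:local}~a) and $\re\zeta_n(0)<0$ give
\[
|D_0(\lambda)|\gtrsim|\lambda|P_n|L_n\lambda-\zeta_n(0)|\ge|\lambda|L_nP_n\re\lambda\ge P_n\re\lambda .
\]
This proves \eqref{eq:K}. By (i), Theorem~\ref{thm:bounded}~b), and Theorem~\ref{thm:ABLV}, condition (A4) holds.

\emph{Step 3: Conclusion.} The system satisfies (A1)--(A4), and $1$ is not an eigenvalue of $\Delta(\tau)$ by Proposition~\ref{prop:spec}. The formula for $\cS(A_1,B,F)$ follows from (ii) and Theorem~\ref{thm:test}.
\end{proof}

\begin{remark}
These systems violate both conditions in \eqref{eq:extra}, so they are consistent with \cite{W1}.
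\end{remark}

\section{Realization without the sector condition}\label{sec:nonsector}
It remains to prove b)~$\Rightarrow$~c) in Theorem~\ref{thm:nonsector}. By Proposition~\ref{prop:spec}, eigenvalues can exclude only an open set and a countable set of periods. The other periods must be excluded by a loss of power boundedness. We achieve this by adding weakly damped modes that resonate with the closed loop of Section~\ref{sec:sector}. The next lemma selects the resonant periods and their strengths.

\begin{lemma}\label{lem:Gdelta}
Let $\mathcal G\subset(0,\infty)$ be a nonempty $G_\delta$ set. There is a sequence of pairs $(\tau_j,w_j)\in\mathcal G\times(0,1]$ such that, for every $\tau\ge0$,
\[
\tau\in\mathcal G\quad\Longleftrightarrow\quad\sup_j\frac{w_j}{|\tau-\tau_j|}=\infty,
\]
where $w_j/0:=\infty$.
\end{lemma}

\begin{proof}
Write $\mathcal G=\bigcap_kO_k$ with decreasing open sets $O_k\subset(0,\infty)$, and put $\delta_k(\tau):=\min\{1,\operatorname{dist}(\tau,\R\setminus O_k)\}$. Partition $O_k$ into a family of intervals $J$, locally finite in $O_k$, each of length at most $k^{-1}\inf_J\delta_k$. In each $J$ that meets $\mathcal G$, choose one point of $\mathcal G$ and give it the value of $\delta_k$ at that point as its weight. Call these the pairs of level $k$, and enumerate the pairs of all levels.

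If $\tau\in\mathcal G$, then some ratio of level $k$ is at least $k$, for every $k$. Let $\tau\notin\mathcal G$. If $\tau\notin O_k$, all ratios of level $k$ are at most $1$. This covers all but finitely many $k$. For each remaining $k$, the points of level $k$ have positive distance from $\tau$ by local finiteness.
\end{proof}

\begin{proof}[Proof of b) $\Rightarrow$ c) in Theorem~\ref{thm:nonsector}]
We may assume that $\mathcal C\subset(0,\infty)$. Put $\mathcal G:=(0,\infty)\setminus\mathcal E$. If $\mathcal G$ is empty, Theorem~\ref{thm:sector} applies, so assume that it is not.

\emph{Step 1: The system.} Merge the points of $\mathcal C$ and the points given by Lemma~\ref{lem:Gdelta} into one sequence $(\tau_n)$. Let $\mathcal N$ be the set of indices that carry the pairs of the lemma, now written $(\tau_n,w_n)$. By inserting repetitions of one point, with indices outside $\mathcal N$, we arrange that $\tau_n=O(n)$ and that $w_n\ge1/n$ for $n\in\mathcal N$.

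Let $(A_1,B,F)$ be the system constructed in Section~\ref{sec:sector} for $I_n=\{\tau_n\}$. We keep the notation of that section. The set $\cS_0:=\cS(A_1,B,F)$ is the complement of $\{\tau_n:n\in\N\}$, so
\begin{equation}\label{eq:S0}
\cS_0\setminus\mathcal G=\mathcal E\setminus\mathcal C .
\end{equation}
By \eqref{eq:sign}, there are numbers $\omega_n\in[3/L_n,5/L_n]$ with $H_{\tau_n}(i\omega_n)=0$ and $iL_n\omega_n\in U$. For $n\in\mathcal N$, put
\[
\nu_n^\pm:=i\omega_n\pm L_n^{-2},\qquad d_n:=\frac{w_n}{L_nP_n^{1/2}} .
\]
On $\ell^2\oplus\ell^2(\mathcal N)$, define
\[
\widetilde A:=A_1\oplus\diag(\nu_n^-),\qquad\widetilde Bu:=(bu,du),\qquad\widetilde F(x,x'):=Fx .
\]
The operator $\widetilde A$ is compact and diagonal, with distinct eigenvalues in the open left half-plane. For $\tau\ge0$, the closed loop has the delta form
\[
\widetilde K_\tau=\begin{bmatrix}K_\tau&0\\d^\tau F&\Lambda_\tau\end{bmatrix},\qquad
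\Lambda_\tau:=\diag\big(a_\tau(\nu_n^-)\big),\qquad d^\tau_n:=\frac{a_\tau(\nu_n^-)}{\nu_n^-}\,d_n .
\]
The first component evolves on its own, so $\cS(\widetilde A,\widetilde B,\widetilde F)\subset\cS_0$.

\emph{Step 2: Strength of the resonances.} Fix $\tau\in\cS_0\cup\{0\}$. From now on, constants may depend on $\tau$ and $N$, and $n\in\mathcal N$ is large. Put $\mu_n^\pm:=a_\tau(\nu_n^\pm)$, and let $s_n^\pm$ be the corresponding values of the variable $s$. Both $\mu_n^\pm$ and $s_n^\pm$ equal $i\omega_n+O(L_n^{-2})$. Evaluate \eqref{eq:en} at $(\zeta,\tau)=(L_ns_n^\pm,\tau)$ and at $(iL_n\omega_n,\tau_n)$, and subtract. By Lemma~\ref{lem:error},
\begin{equation}\label{eq:reson}
H_\tau(s_n^\pm)=\Theta_n(\tau)-\Theta_n(\tau_n)+O(P_n/L_n+L_{n-1}^{-8})=\Theta_n(\tau)-\Theta_n(\tau_n)+o(w_n).
\end{equation}
Here $|\Theta_n(\tau)-\Theta_n(\tau_n)|\asymp|\tau-\tau_n|$ by \eqref{eq:Theta}.

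Whenever $H_\tau(s_n^\pm)\ne0$, define the functional $Y_n^\pm:=d_n^\tau FR(\mu_n^\pm,K_\tau)$. By \eqref{eq:SMW}, \eqref{eq:an}, \eqref{eq:dist}, \eqref{eq:H}, and \eqref{eq:gamma}, its $l$th coefficient has modulus comparable to
\begin{equation}\label{eq:Y}
\frac{w_n}{|H_\tau(s_n^\pm)|}\cdot\frac1{\gamma_0(1/L_n)}\cdot\frac{|f_l|}{1/L_n+1/l}.
\end{equation}
In particular, $\|Y_n^\pm\|\asymp w_n/|H_\tau(s_n^\pm)|$.

\emph{Step 3: Stability if $\tau\notin\mathcal G$.} This case includes $\tau=0$. Lemma~\ref{lem:Gdelta} gives $|\tau-\tau_n|\gtrsim w_n$. By \eqref{eq:reson}, there is $n_0$ such that $|H_\tau(s_n^-)|\gtrsim w_n$ for $n\ge n_0$. By \eqref{eq:gamma}, the radii $r_n=1/L_n$ satisfy the hypotheses of Lemma~\ref{lem:Bessel} with $q=48^{-1/2}$. Hence \eqref{eq:Y} shows that
\[
Yx:=(Y_n^-x)_{n\in\mathcal N,\ n\ge n_0}
\]
defines a bounded operator with values in $\ell^2$.

Omit for the moment the added modes with $n<n_0$. From the definition of $Y_n^-$ we have $\Lambda_\tau Y-YK_\tau=d^\tau F$. The change of variables $(x,x')\mapsto(x,x'+Yx)$ therefore transforms $\widetilde K_\tau$ into $K_\tau\oplus\Lambda_\tau$. Both summands give strongly stable dynamics, in discrete time if $\tau>0$ and in continuous time if $\tau=0$. Each of the finitely many omitted modes is an exponentially stable scalar system whose input tends to zero, so it tends to zero as well. Thus the enlarged system satisfies (A4), and every $\tau\in\cS_0\setminus\mathcal G$ is stabilizing.

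\emph{Step 4: Instability if $\tau\in\cS_0\cap\mathcal G$.} Suppose that $\widetilde\Delta:=I+\tau\widetilde K_\tau$ is power bounded. Then $\|R(z,\widetilde\Delta)\|\lesssim1/(|z|-1)$ for $|z|>1$. Take $z=e^{\tau\nu_n^+}$. It lies in $\rho(\Delta(\tau))$ because $\tau\in\cS_0$, so $Y_n^+$ is defined. Row $n$ of the lower left block of $R(z,\widetilde\Delta)$ is $Y_n^+/(z-e^{\tau\nu_n^-})$, and
\[
|z-e^{\tau\nu_n^-}|=|z|-|z|^{-1}\le2(|z|-1).
\]
Hence $\|Y_n^+\|\lesssim1$. By \eqref{eq:reson}, this gives $w_n\lesssim|\tau-\tau_n|+o(w_n)$, and so $w_n\lesssim|\tau-\tau_n|$ for large $n$. Since $\tau$ differs from every $\tau_n$, we obtain $\sup_{n\in\mathcal N}w_n/|\tau-\tau_n|<\infty$. This contradicts $\tau\in\mathcal G$.

Consequently, $\cS(\widetilde A,\widetilde B,\widetilde F)=\cS_0\setminus\mathcal G$, and \eqref{eq:S0} completes the proof.
\end{proof}

\begin{remark}
If $\mathcal G$ is uncountable, then $\cS_0\cap\mathcal G$ is nonempty. For the periods in this set, $\widetilde\Delta$ has no eigenvalue of modulus at least one and yet is not power bounded. So (A1) cannot be replaced by (A1$'$) in the stability test of Theorem~\ref{thm:test}.
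\end{remark}

\section{Concluding remarks}\label{sec:conclusion}
We have determined the possible sets of stabilizing sampling periods for strongly stable single-input feedback loops around holomorphic Riesz-spectral systems whose eigenvalues lie off the imaginary axis and approach it only at the origin. Under the sector condition, stability can be lost only through an eigenvalue. Without it, resonance is a second mechanism, and it enlarges the class of sets from closed to $F_\sigma$, in both cases up to the removal of countably many points.

Holomorphy was used only in Proposition~\ref{prop:spec}~c). For nonholomorphic systems satisfying (A1)--(A4), Theorem~\ref{thm:test} shows that $\cS(A,B,F)$ is a $G_\delta$ set. With (A1$'$) in place of (A1), Proposition~\ref{prop:spec} shows that it is the intersection of an $F_\sigma$ set and a $G_\delta$ set. We do not know whether every set of these two types occurs.

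\end{document}
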